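\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\AutoVC}{\textsc{AutoVC}}
\DeclareMathOperator{\dist}{dist}

\title{How Many Speakers Does an Autoencoder Need\\ for Zero-Shot Voice Conversion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoencoders trained only to reconstruct non-parallel speech can convert between voices they have never heard. Their loss never compares two speakers, so it is unclear why a code should mean the same thing in different voices. We prove that it must, given enough training speakers. We assume that speech is generated, up to small noise, from low-dimensional content by an analytic speaker-conditioned network of known form, whose $q$ parameters are an unknown, generic analytic function of the content. For a quantized bottleneck with freely trainable codewords, $O(q)$ generic speakers with enough speech each then suffice: \emph{every} codebook that is locally optimal under single replacements for a clipped reconstruction loss converts \emph{every} content between \emph{every} pair of speakers, seen or unseen, with error decaying as a power of the codebook size. The constant in $O(q)$ depends only on the geometry of the content, and no method can improve the order $q$ in general. We give companion bounds for shared weights, real-valued bottlenecks and ordinary squared loss. For generic bilinear models with learned speaker embeddings and a bottleneck of the correct topology, we find the sharp threshold on the number of speakers above which perfect reconstruction forces exact conversion.
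\end{abstract}

\section{Introduction}

Voice conversion changes who appears to be speaking while keeping what is said. In its zero-shot form, the speakers involved are absent from the training set. \AutoVC{} \citep{qian} showed that a very simple system can do this. An encoder squeezes speech through a bottleneck, a decoder expands it with the help of a speaker embedding, and both are trained on reconstruction.

The explanation offered for this success leaves three questions open. First, the theorem of \citet{qian} constructs one good encoder and decoder, whereas training may return any model with low loss. Second, removing the speaker from the code does not align the codes of different speakers. If each speaker relabels equally likely codes in a private way, reconstruction and independence are unaffected, but conversion changes the words. Third, the theorem involves no finite set of training speakers, so it does not say how many are needed before the model works on a new one.

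These questions lead to a single problem. Can reconstruction loss on finitely many speakers force correct conversion for all speakers?

We show that it can, in a model where each speaker's speech lies near a manifold of dimension $m$ in $\R^d$, with $m<d$, and the speaker embedding acts through an analytic network with $q$ parameters. These parameters are an unknown, generic analytic function of the content. The key fact is that a codeword which produces valid speech for more than $(m+1)q$ generic speakers must say the same thing in every voice. A bottleneck makes codewords scarce, which forces speakers to share them. Within this model we prove three results.

\begin{itemize}
\item With freely trainable codewords, a clipped squared loss, $O(q)$ speakers and enough data from each, all local optima under single replacements convert accurately, uniformly over contents and over unseen sources and targets (Thm.~\ref{thm:main}). For some networks, $\Omega(q)$ speakers are necessary even with parallel data.
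\item For any encoder and any sharing of weights, the probability of a bad conversion from a training speaker to an arbitrary target is bounded using only the reconstruction error and either the speaker information in the code or the size of the bottleneck (Thm.~\ref{thm:any}).
\item For a bilinear decoder with \emph{learned} $r$-dimensional speaker embeddings, whose code space is a copy of a closed content manifold, perfect reconstruction by continuous maps forces exact conversion with more than $(rd-m)/(d-m)$ speakers, and does not with fewer (Thm.~\ref{thm:sharp}).
\end{itemize}

Our speech model differs from the finite-alphabet Markov model of \citet{qian}. The paper is theoretical and reports no experiments.

\section{Related Works}

Non-parallel conversion has been approached with adversarial training \citep{kameoka}, quantized bottlenecks \citep{oord} and dimension bottlenecks \citep{qian}. Disentanglement is impossible without assumptions \citep{locatello}. \citet{wang} show by example that an informative code independent of the style can still convert incorrectly. They prove conversion guarantees from paired views, or when content and style occupy orthogonal linear subspaces. \citet{press} bound transfer error using a discrepancy between distributions. \citet{simai} use reconstruction error to bound the information that a conditional autoencoder loses.

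Content can be identified from unaligned domains by exact distribution matching when style is a random variable whose law varies enough between domains \citep{kong,shrestha}. That condition fails when each speaker has a single embedding. Other routes use differential independence \citep{timilsina}, an aligned example \citep{single}, or asymmetry under linear maps \citep{gulrajani}. \citet{yi} characterize when agreement of distributions extrapolates to unseen attributes. Our main theorem imposes no distribution matching, allows inexact reconstruction and finite data, and concerns local optima. We know of no earlier guarantee of this kind for unseen speakers.

Bilinear models of style and content go back to \citet{tenenbaum}, and appear in speech as eigenvoices \citep{kuhn}. Both are trained with known content labels. Recovering correspondences by seeking a compact linear model is a known idea in shape analysis \citep{kotcheff} and has been analyzed for permuted coordinates \citep{yao}. Thm.~\ref{thm:sharp} treats unknown continuous correspondences.

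Our proofs borrow three tools: genericity through polynomial perturbations \citep{sauer}, the counting of generic experiments for analytic families \citep{sontag}, and exchange arguments from clustering and quantization \citep{kanungo,gruber}.

\section{Zero-Shot Style Transfer Autoencoder}

This section sets up the model and states the main guarantee. Nothing in it is specific to speech. We write $|\cdot|$ for the Euclidean norm and $\mathbb{B}(y,\tau)$ for a closed ball.

\subsection{Problem Formulation}
\label{sec:model}

The content space $\cZ$ is either $[0,1]^m$ or a compact connected analytic submanifold of a Euclidean space, of dimension $m\ge1$ and without boundary. Content includes all speaker-independent variation, such as prosody. Its law $\mu$ is the same for all speakers, and for some $b\ge1$,
\begin{equation}
\tau^m/b\le\mu(\mathbb{B}(z,\tau))\le b\tau^m\qquad(z\in\cZ,\ 0<\tau\le1).
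\label{eq:regular}
\end{equation}
Any density bounded above and away from zero has this property.

A speaker is described by an embedding $s$ in a closed ball $\cS\subset\R^r$ of positive radius. As in \AutoVC, the embedding is supplied to the learner. Let $\cA\subset\R^q$ be a closed cube, and let $\Psi(a,s)\in\R^d$ be real analytic on a neighborhood of $\cA\times\cS$. One may think of $\Psi$ as a network with tanh, sigmoid or softplus units and input $s$. The vector $a$ lists its unknown weights together with whatever it receives from the content path. When speaker $s$ utters $z$, we observe a segment $x\in\R^d$ with
\begin{equation}
|x-G(z,s)|\le\sigma,\qquad G(z,s)=\Psi(\theta(z),s).
\label{eq:model}
\end{equation}
The noise may be adversarial. The learner knows $\Psi$ but not $\theta$.

Fix a subspace $V\subset\R^q$ and an integer $\rho>m$. We call $\theta$ \emph{admissible} under the following assumptions.
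\begin{enumerate}
\item $\theta$ is analytic near $\cZ$ and maps $\cZ$ into the interior of $\cA$.
\item Each speaker keeps contents apart. For some $L\ge1$ and all $z,z',s$,
\[
|z-z'|/L\le|G(z,s)-G(z',s)|\le L|z-z'|.
\]
\item The derivative of $\Psi$ along $V$ has rank at least $\rho$ at every point $(\theta(z),s)$.
\end{enumerate}
If $d>m$ and $V$ contains the output bias of the network, assumption 3 holds with $\rho=d$. All three assumptions survive small polynomial perturbations of $\theta$, with a slightly larger $L$.

Certain symmetric models cannot be converted by any method (Section~\ref{sec:limits}), so we must exclude a null set. Fix any analytic $\theta_0$ and write $\theta=\theta_0+\pi$, where $\pi$ ranges over the space $\Pi$ of $V$-valued polynomial maps of bounded degree. A statement holds for \emph{almost every} $\theta$ if, for every $\theta_0$ and every sufficiently large degree bound, it holds for Lebesgue-almost every $\pi$. Degree $q$ is enough for Thms.~\ref{thm:main} and~\ref{thm:any}.

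An ideal converter maps an utterance of $z$ by speaker $s$ to $G(z,t)$, where $t$ is the target speaker. The number that governs our results is
\begin{equation}
K_0=q+m\Big\lfloor\frac{q}{\rho-m}\Big\rfloor\le\frac{\rho}{\rho-m}\,q\le(m+1)q .
\label{eq:K0}
\end{equation}

\subsection{The Autoencoder Framework}

The bottleneck has $N$ values, and value $i$ has a trainable codeword $a_i\in\cA$. In this section all coordinates of each codeword are free. If $a$ includes network weights, each codeword therefore has its own copy. Shared weights are treated in Section~\ref{sec:any}.

\paragraph{Conversion:} The encoder picks the codeword that best reconstructs the source, breaking ties arbitrarily. The decoder renders it in the target voice:
\begin{equation}
E_c(x,s)\in\arg\min_{i\le N}|x-\Psi(a_i,s)|,\qquad D(i,t)=\Psi(a_i,t).
\end{equation}

\paragraph{Training:} There are $K$ training speakers $s_1,\dots,s_K$. Speaker $u$ provides $n$ segments $x_{uj}$, whose contents are independent draws from $\mu$ and are never observed. We put $h=N^{-1/m}$, choose a clipping level $\varepsilon=\lambda h$, and use the reconstruction loss
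\begin{equation}
\cL(a_1,\dots,a_N)=\frac1{Kn}\sum_{u,j}\min\Big\{\varepsilon^2,\ \min_{i}|x_{uj}-\Psi(a_i,s_u)|^2\Big\}.
\label{eq:loss}
\end{equation}
A codebook is \emph{$\eta$-stable} if replacing one codeword by another point of $\cA$ never lowers $\cL$ by more than $\eta$. Global minimizers are stable for every $\eta\ge0$.

\subsection{Why does it generalize?}

\begin{theorem}
\label{thm:main}
There are constants $c_0,c_1>0$ and $\lambda_0\ge1$, depending only on $(m,L,b)$, with the following property. Let $\lambda\ge\lambda_0$ and
\[
K\ge c_1\lambda^{m+2}K_0 .
\]
For almost every admissible $\theta$ and almost every $(s_1,\dots,s_K)\in\cS^K$, there are $M<\infty$ and $\alpha\in(0,1]$, independent of $N,n,\sigma$ and $\delta\in(0,1)$, such that the following holds. If
\[
N\ge\lambda^m,\qquad n\ge c_1N\log(2KN/\delta),\qquad\sigma\le c_0h,
\]
then, with probability at least $1-\delta$ over the training contents, every $c_0h^{m+2}$-stable codebook satisfies
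\begin{equation}
\big|D(E_c(x,s),t)-G(z,t)\big|\le MN^{-\alpha/m}
\label{eq:main}
\end{equation}
for all $z\in\cZ$, all $s,t\in\cS$, and all $x$ with $|x-G(z,s)|\le\sigma$.
\end{theorem}

The number of speakers in Thm.~\ref{thm:main} does not depend on the desired accuracy. Until the noise level is reached, more speech from the same speakers and a larger codebook improve the guarantee for every voice in $\cS$. The theorem also gives distribution matching. Given the content and the target, the law of the converted speech is within $MN^{-\alpha/m}+\sigma$ of the true law in every Wasserstein distance.

No special initialization is needed. Since $0\le\cL\le\varepsilon^2$, repeatedly making any replacement that gains more than $c_0h^{m+2}$ reaches a stable codebook within $\lambda^2N/c_0$ steps. Each step is a search over the $q$ coordinates of one codeword.

The proof is in the appendix, and its idea is as follows. A codeword $a$ proposes a segment $\Psi(a,s_u)$ for each training speaker. The proposal is useful only if it lies near that speaker's manifold
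\[
\cM_u=G(\cZ,s_u).
\]
Suppose a codeword tries to stand for different contents in different voices. For generic $\theta$, the manifolds are positioned independently near different contents, so each new content costs the codeword at least $\rho-m$ degrees of freedom. It has only $q$, and can therefore stand for only a few contents. If it is useful to more than $K_0$ speakers, it matches those few contents too often for coincidence. By analyticity it must then match one of them for \emph{all} speakers.

The bottleneck is what makes each codeword useful to many speakers. One that serves at most $K_0$ of them lowers the loss by at most a constant times $(K_0/K)\varepsilon^{m+2}$. A true codeword $\theta(z)$ serves everyone, and there is always a place where inserting one gains a constant times $h^{m+2}$. When $K/K_0$ is large, exchanging the first for the second improves the loss.

\section{Other Architectures}

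\subsection{Arbitrary Encoders and Shared Weights}
\label{sec:any}

We now drop all assumptions about the training procedure. Let $U$ be uniform on $\{1,\dots,K\}$ and let $Z\sim\mu$ be independent of $U$. Let the code $C$ be any random variable on the same probability space. The decoder is $D(c,t)=\Psi(a(c),t)$ for any measurable map $a(\cdot)$ into $\cA$. Shared weights are coordinates on which $a(\cdot)$ is constant. Put $B=2b(4L)^m$.

\begin{theorem}
\label{thm:any}
Let $K>K_0$. For almost every admissible $\theta$ and almost every $(s_1,\dots,s_K)$, there are $M<\infty$ and $\alpha\in(0,1]$ such that, for every such autoencoder and every $\varepsilon\in(0,1]$, the probabilities
\[
p_{\rm rec}=\Pr\big[|D(C,s_U)-G(Z,s_U)|>\varepsilon\big],\qquad
p_{\rm conv}=\Pr\Big[\max_{t\in\cS}|D(C,t)-G(Z,t)|>M\varepsilon^\alpha\Big]
\]
obey the following bounds.
\begin{enumerate}
\item[(a)] For any code, $p_{\rm conv}\le p_{\rm rec}+\frac{K}{K-K_0}\big(p_{\rm rec}+\sqrt{I(C;U)/2}\big)$, where $I$ is mutual information in nats.
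\item[(b)] If $C$ takes $N$ values, then $p_{\rm conv}\le p_{\rm rec}+BN\varepsilon^mK_0/K$.
\item[(c)] If the code space is $[0,1]^m$ and each $D(\cdot,t)$ is $\Gamma$-Lipschitz, with $\Gamma\ge1$, then $p_{\rm conv}\le p_{\rm rec}+B(2\Gamma\sqrt m)^mK_0/K$.
\end{enumerate}
\end{theorem}

\citet{qian} argue that perfect reconstruction and a speaker-independent code together imply ideal conversion. The implication is false in general. Letting $\varepsilon\to0$ in (a) shows that it is true in our generic model as soon as $K>K_0$. Part (c) covers a real-valued bottleneck of the right width, with no independence assumption.

Part (b) applies to the ordinary squared loss. Suppose that
\[
\mathbb{E}|D(C,s_U)-G(Z,s_U)|^2\le\Lambda N^{-2/m}.
\]
Taking $\varepsilon=(K/K_0)^{1/(m+2)}N^{-1/m}$ and using Markov's inequality gives, for all large $N$,
\begin{equation}
p_{\rm conv}\le(\Lambda+B)(K_0/K)^{2/(m+2)}.
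\label{eq:mse}
\end{equation}
For noiseless speech and $N\ge b$, minimizers of the expected squared loss meet this condition with $\Lambda=4L^2b^{2/m}$. Indeed, a maximal subset of $\cZ$ with pairwise distances above $2(b/N)^{1/m}$ has at most $N$ points by Eq.~\eqref{eq:regular}, and its image under $\theta$ is a codebook with at most that loss. The same holds under any weight sharing that $\theta$ itself obeys. Thus Eq.~\eqref{eq:mse} requires neither knowledge of $m$ nor tuning of the codebook size.

\subsection{The Bilinear Decoder}
\label{sec:bilinear}

The eigenvoice model is the case $\Psi(a,s)=as$, where $a$ is a $d\times r$ matrix. Here we take $d>m$ and $V=\R^{d\times r}$. Under a first-order condition, conversion attains the best possible rate.

\begin{proposition}
\label{prop:rate}
For the bilinear decoder, suppose that at each $z$ the linear map $T_z\cZ\otimes\R^r\to\R^d$ given by $v\otimes s\mapsto(\mathrm{d}\theta_zv)s$ is injective. Then Thms.~\ref{thm:main} and~\ref{thm:any} hold with $\alpha=1$. If $d\ge(r+1)m$, almost every $\theta$ satisfies this condition.
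\end{proposition}

No $N$ points cover a speaker's manifold to accuracy $o(N^{-1/m})$. In this case, conversion between unseen speakers is therefore within a constant factor of the best achievable reconstruction.

The bilinear model also lets us count speakers exactly, without being given their embeddings. Let $\cZ$ be a manifold without boundary as in Section~\ref{sec:model}, and use a copy of $\cZ$ as the code space. An \emph{exact autoencoder} consists of continuous encoders $E_u:\cM_u\to\cZ$, a continuous map $\hat\theta:\cZ\to\R^{d\times r}$, and learned embeddings $\hat s_u\in\R^r$, such that
\[
\hat\theta(E_u(x))\hat s_u=x\qquad(x\in\cM_u,\ u\le K).
\]

\begin{theorem}
\label{thm:sharp}
Let $r,K\ge2$. Fix $s_1,\dots,s_K\in\R^r$, any $r$ or fewer of which are linearly independent, and put
\[
K^*=\frac{rd-m}{d-m}.
\]
The following hold for almost every $\theta$ for which the maps $z\mapsto\theta(z)s_u$ are smooth embeddings.
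\begin{enumerate}
\item[(a)] If $K>K^*$, then for every exact autoencoder there are a homeomorphism $\psi$ of $\cZ$ and an invertible matrix $T$ with
\[
E_u(\theta(z)s_u)=\psi(z),\qquad\hat s_u=Ts_u,\qquad\hat\theta(\psi(z))=\theta(z)T^{-1}.
\]
Moreover, let $s$ be any new speaker for which $z\mapsto\theta(z)s$ is injective. If a vector $\hat s$ and a continuous encoder $E$ reconstruct this speaker perfectly through the same $\hat\theta$, then $\hat s=Ts$ and $E(\theta(z)s)=\psi(z)$. All conversions among these speakers are exact.
\item[(b)] If $K<K^*$, some smooth exact autoencoder converts a nonempty open set of contents incorrectly between two training speakers.
\end{enumerate}
\end{theorem}

When $d>rm$, we have $r<K^*<r+1$. With $r$ speakers, the embeddings act like one-hot vectors and each speaker may relabel the code freely. One more speaker removes all of this freedom. We make no claim for the boundary case $K=K^*$.

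\section{Limits of the Guarantees}
\label{sec:limits}

The three examples below use the bilinear decoder. In the first two, $\mu$ is uniform on $[0,1]^m$, $d=m+1$, $r\ge2$, $\cA=[-3,3]^{d\times r}$ and $\cS=\mathbb{B}(e_1,1/2)$. We take any $\theta$ close enough to $\theta_0(z)=\binom z0e_1^\top$ to be admissible with $L=3$. Let $w$ be a unit vector in $\R^d$.

\subsection{Number of Speakers}

Suppose $K<r=q/(m+1)$, and let $v$ be a unit vector orthogonal to all training embeddings. Then $\theta$ and $\theta+wv^\top$ are admissible with the same $L$ and generate identical training data, even if the contents are revealed. For some $t\in\cS$, their correct outputs differ by $|v^\top t|\ge1/2$. Any output is thus wrong by at least $1/4$ for one of the two. Translation preserves Lebesgue measure on $\Pi$, so discarding a null set does not help. Since $(m,L,b)$ do not depend on $r$ here, the order $K=O(q)$ in Thm.~\ref{thm:main} cannot be improved in general.

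\subsection{Bottleneck Dimension}

One extra real coordinate destroys the conclusion of Thm.~\ref{thm:any}(c). Encode $G(z,s)$ as $(z,\tau)$, where $\tau=(e_2^\top s)/(e_1^\top s)\in[-1,1]$, and let
\[
a(z,\tau)=\theta(z)+w(e_2-\tau e_1)^\top .
\]
This decoder is Lipschitz and reconstructs every speaker perfectly. For every input, its conversion error $|(e_2-\tau e_1)^\top t|$ is at least $1/2$ for some target $t$.

\subsection{Symmetric Models}

Identify $\R^2$ with $\mathbb{C}$. Let $z$ be uniform on the unit circle and let $|s-1|\le1/2$. The admissible generators $sz$ and $\bar sz$ give every speaker the same speech distribution. One requires the conversion $x\mapsto xt/s$ and the other requires $x\mapsto x\bar t/\bar s$. No amount of non-parallel data distinguishes them, so ``almost every $\theta$'' cannot be replaced by ``every $\theta$''.

\section{Conclusion}

In a generic analytic model with low-dimensional content, a bottleneck forces speakers to share codewords, and a codeword shared by enough speakers has the same meaning for all of them. Reconstruction loss can therefore yield zero-shot conversion from a number of speakers linear in the size of the speaker-conditioned network.

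The results have limitations. The factor multiplying $K_0$ in Thm.~\ref{thm:main} is exponential in $m$. The constant $M$ depends on the model and the training speakers and is not explicit. The same is true of $\alpha$ outside Prop.~\ref{prop:rate}. We do not treat ReLU units in $\Psi$, noise larger than the quantization scale in Thm.~\ref{thm:main}, or the convergence of gradient descent.

\section*{Appendix A: Proving Thms.~\ref{thm:main} and~\ref{thm:any}}

We use three standard facts.
\begin{itemize}
\item Polynomials of degree at most $g-1$ can take arbitrary values at $g$ distinct points.
\item A smooth image in $\R^k$ of a manifold of dimension less than $k$ is null.
\item \emph{The \L ojasiewicz inequality.} If $e,f\ge0$ are continuous subanalytic functions on a compact subanalytic set, and $e$ vanishes wherever $f$ does, then $e\le M'f^\alpha$ for some $M'<\infty$ and $\alpha\in(0,1]$ \citep[Thm.~6.4]{bm}. Functions built from analytic maps by taking norms, and maxima and minima over compact subanalytic sets, are subanalytic \citep{vdd}.
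\end{itemize}
In dimension counts, cubes and balls are regarded as subsets of open neighborhoods on which the maps are analytic.

Call $a\in\cA$ \emph{$\varepsilon$-shared} if $\dist(\Psi(a,s_u),\cM_u)\le\varepsilon$ for more than $K_0$ indices $u$.

\begin{lemma}
\label{lem:rigid}
Let $K>K_0$. For almost every admissible $\theta$ and almost every $(s_1,\dots,s_K)$, there are $M_1<\infty$ and $\alpha\in(0,1]$ such that, for every $\varepsilon\ge0$, every $\varepsilon$-shared $a$, every $z\in\cZ$ and all $s,t\in\cS$,
\begin{equation}
|\Psi(a,t)-G(z,t)|\le L^2|\Psi(a,s)-G(z,s)|+M_1\varepsilon^\alpha .
\label{eq:transfer}
\end{equation}
\end{lemma}

\begin{proof}
Put $g^*=\lfloor q/(\rho-m)\rfloor$, so that $K_0=q+mg^*$.

\emph{Step 1: a codeword matches at most $g^*$ distinct contents in distinct training voices.} Let $g=g^*+1\le q+1$. Consider the set $W$ of tuples $(\pi,s_1,\dots,s_g,a,z_1,\dots,z_g)$ for which $\theta=\theta_0+\pi$ is admissible, the $z_j$ are distinct, and
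\[
\Psi(\theta(z_j),s_j)=\Psi(a,s_j)\qquad(j\le g).
\]
At a point of $W$, assumption 3 lets us choose, for each $j$, a set of $\rho$ output coordinates whose derivatives along $V$ are independent. The map $\pi\mapsto(\pi(z_j))_j$ is onto $V^g$. Hence the chosen $g\rho$ scalar equations have independent differentials in $\pi$. It follows that $W$ is covered by countably many manifolds of dimension
\[
\dim\Pi+gr+q+gm-g\rho<\dim\Pi+gr .
\]
Its projection to the variables $(\pi,s_1,\dots,s_g)$ is null. By Fubini's theorem, for almost every admissible $\theta$ and almost every training set, no $g$ of the speakers admit such a tuple.

\emph{Step 2: many matches cannot all be accidental.} Fix $\theta$, and put $F(a,z,s)=\Psi(a,s)-G(z,s)$. Call $(a,z)$ \emph{false} if $F(a,z,\cdot)$ is not identically zero on $\cS$. Let $k=K_0+1$, and fix $g\le g^*$ and a map $j:\{1,\dots,k\}\to\{1,\dots,g\}$. Let $W'$ be the set of tuples $(s_1,\dots,s_k,a,z_1,\dots,z_g)$ for which each $s_u$ is interior to $\cS$, each pair $(a,z_i)$ is false, and
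\[
F(a,z_{j(u)},s_u)=0\qquad(u\le k).
\]
At a point of $W'$, the analytic function $F(a,z_{j(u)},\cdot)$ vanishes to finite order at $s_u$. So some coordinate of $F$ has a partial derivative $\phi_u$ in $s$, possibly of order zero, such that $\phi_u=0$ and $\nabla_s\phi_u\ne0$ at $(a,z_{j(u)},s_u)$. These $k$ equations have independent differentials, because they involve different variables $s_u$. There are countably many choices of the $\phi_u$. Thus $W'$ is covered by countably many manifolds of dimension $kr+q+gm-k<kr$, and its projection to $(s_1,\dots,s_k)$ is null. We discard these null sets for all $g$, all $j$, and all sets of $k$ training speakers.

\emph{Step 3: the exact statement.} Suppose $\Psi(a,s_u)\in\cM_u$ for $K_0+1$ speakers. By Step 1, the corresponding contents take at most $g^*$ distinct values. By Step 2, one of these values, say $z$, does not form a false pair with $a$. Hence $\Psi(a,\cdot)=G(z,\cdot)$ on $\cS$.

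\emph{Step 4: stability.} For a set $J$ of $K_0+1$ training speakers, define
\[
f_J(a)=\max_{u\in J}\dist(\Psi(a,s_u),\cM_u),\qquad
e(a)=\min_{z\in\cZ}\max_{s\in\cS}|\Psi(a,s)-G(z,s)|.
\]
Both are continuous and subanalytic on $\cA$. By Step 3, $e$ vanishes wherever $f_J$ does. There are finitely many $J$, so the \L ojasiewicz inequality gives $e\le M'f_J^\alpha$ with common constants. An $\varepsilon$-shared $a$ therefore has $e(a)\le M'\varepsilon^\alpha$.

Let $z_a$ attain the minimum in $e(a)$. Using assumption 2 twice,
\begin{align*}
|\Psi(a,t)-G(z,t)|&\le e(a)+L^2|G(z_a,s)-G(z,s)|\\
&\le(1+L^2)e(a)+L^2|\Psi(a,s)-G(z,s)|.\qedhere
\end{align*}
\end{proof}

Next we control the mass of balls in speech space. Recall that $B=2b(4L)^m$. The contents that a speaker maps into $\mathbb{B}(y,\tau)$ are within $2L\tau$ of one another, so
\begin{equation}
\mu\{z:|G(z,s)-y|\le\tau\}\le B\tau^m\qquad(s\in\cS,\ y\in\R^d,\ \tau>0).
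\label{eq:volume}
\end{equation}
Define
\[
\kappa=\tfrac13(2B)^{-1/m},\qquad c_0=\frac{3\kappa^{m+2}}{4B},\qquad\lambda_0=2(3B)^{1/m}.
\]
Note that $\kappa<1/3$ and $c_0\le\kappa/2$. Let $P_u$ be the empirical distribution of $x_{u1},\dots,x_{un}$.

\begin{lemma}
\label{lem:sample}
Suppose $\sigma\le\kappa h/2$ and $n\ge c_1N\log(2KN/\delta)$, where $c_1$ is large enough in terms of $(m,L,b)$. With probability at least $1-\delta$, for all $u$,
\begin{align}
P_u\big(\mathbb{B}(G(z,s_u),\tau)\big)&\ge\tau^m/B&&(z\in\cZ,\ \kappa h\le\tau\le1),\label{eq:lower}\\
P_u\big(\mathbb{B}(y,\tau)\big)&\le B\tau^m&&(y\in\R^d,\ \tau\ge\kappa h).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Let $\tau_0=\kappa h/(4L)$. Take a maximal subset of $\cZ$ with pairwise distances above $\tau_0/2$, and partition $\cZ$ into its Voronoi cells. Each cell has diameter at most $\tau_0$ and contains a ball of $\cZ$ of radius $\tau_0/4$. Its mass is therefore at least $p_0/N$, where $p_0=(\kappa/(16L))^m/b$, and there are at most $N/p_0$ cells. By the Chernoff bound, with probability at least
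\[
1-\frac{2KN}{p_0}\exp\Big(-\frac{np_0}{8N}\Big)\ge1-\delta,
\]
the fraction of each speaker's contents in each cell is within a factor two of the mass of that cell. Assume this event.

The cells meeting $\mathbb{B}(z,\tau/(4L))$ lie in $\mathbb{B}(z,\tau/(2L))$. Segments with contents in these cells are within $\tau/2+\sigma\le\tau$ of $G(z,s_u)$. Their fraction is at least $(\tau/(4L))^m/(2b)$, which proves Eq.~\eqref{eq:lower}.

Segments in $\mathbb{B}(y,\tau)$ have contents within $L(2\tau+2\sigma)\le3L\tau$ of one another. Their cells lie in a ball of radius $4L\tau$ centered in $\cZ$. Their fraction is at most $2b(4L\tau)^m$, which proves Eq.~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $c_1>B/c_0$ large enough for Lem.~\ref{lem:sample}, and assume the conclusions of both lemmas. The hypotheses give $h\le\varepsilon\le1$. Fix a stable codebook and put
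\[
\Delta_u(z)=\min_i|\Psi(a_i,s_u)-G(z,s_u)|.
\]
Let $R_i$ be the increase in $\cL$ when $a_i$ is deleted. Let $A(z)$ be the decrease in $\cL$ when $\theta(z)$ is added as an extra codeword. For each segment, deleting $a_i$ after adding $\theta(z)$ costs no more than deleting it from the original codebook. So replacing $a_i$ by $\theta(z)$ gains at least $A(z)-R_i$, and stability gives
\begin{equation}
A(z)\le R_i+c_0h^{m+2}\qquad(z\in\cZ,\ i\le N).
\label{eq:swap}
\end{equation}

\emph{Some insertion has a large gain.} By Eq.~\eqref{eq:volume}, for each $u$,
\[
\mu\{\Delta_u\le3\kappa h\}\le NB(3\kappa h)^m=\tfrac12 .
\]
Averaging over $u$, we find $z^*$ with $\Delta_u(z^*)>3\kappa h$ for at least half the speakers. For such a speaker, a segment within $\kappa h$ of $G(z^*,s_u)$ has loss at least $4\kappa^2h^2$ before $\theta(z^*)$ is added, and at most $\kappa^2h^2$ afterwards. By Eq.~\eqref{eq:lower},
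\[
A(z^*)\ge\tfrac12\cdot3\kappa^2h^2\cdot(\kappa h)^m/B=2c_0h^{m+2}.
\]
Eq.~\eqref{eq:swap} now gives $R_i\ge c_0h^{m+2}$ for every $i$.

\emph{Every codeword is shared.} Let $k_i$ be the number of speakers $u$ with a segment within $\varepsilon$ of $\Psi(a_i,s_u)$. Deleting $a_i$ affects only such segments, each by at most $\varepsilon^2$. By Eq.~\eqref{eq:upper}, $R_i\le(k_i/K)B\varepsilon^{m+2}$. Hence
\[
k_i\ge\frac{c_0K}{B\lambda^{m+2}}>K_0 .
\]
Since $\sigma\le\varepsilon$, every $a_i$ is $2\varepsilon$-shared.

\emph{Every content is covered for some speaker.} Each segment contributes to at most one $R_i$, so $\sum_iR_i\le\varepsilon^2$. Some $R_i$ is thus at most $\varepsilon^2/N=\lambda^2h^{m+2}$. By Eq.~\eqref{eq:swap}, $A(z)\le2\lambda^2h^{m+2}$ for all $z$.

Suppose $\Delta_u(z)>2\varepsilon$ for every $u$. Segments within $\varepsilon/2$ of $G(z,s_u)$ then have loss $\varepsilon^2$, which adding $\theta(z)$ reduces to at most $\varepsilon^2/4$. By Eq.~\eqref{eq:lower} and $\lambda\ge\lambda_0$,
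\[
A(z)\ge\tfrac34\varepsilon^2(\varepsilon/2)^m/B\ge\tfrac94\lambda^2h^{m+2},
\]
a contradiction. So for each $z$ there are $j$ and $u$ with $|\Psi(a_j,s_u)-G(z,s_u)|\le2\varepsilon$.

\emph{Transfer to arbitrary speakers.} Let $z,s,t,x$ be as in the theorem, and take $j,u$ as above. Applying Eq.~\eqref{eq:transfer} from $s_u$ to $s$ gives
\[
|\Psi(a_j,s)-G(z,s)|\le\xi:=2L^2\varepsilon+M_1(2\varepsilon)^\alpha .
\]
The selected index $i=E_c(x,s)$ reconstructs $x$ at least as well as $j$ does, so $|\Psi(a_i,s)-G(z,s)|\le\xi+2\sigma$. Applying Eq.~\eqref{eq:transfer} to $a_i$, from $s$ to $t$, gives
\[
|D(i,t)-G(z,t)|\le L^2(\xi+2\sigma)+M_1(2\varepsilon)^\alpha .
\]
Since $\sigma\le\varepsilon\le\varepsilon^\alpha=\lambda^\alpha N^{-\alpha/m}$, this proves Eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:any}]
Take $\alpha$ from Lem.~\ref{lem:rigid} and $M=3L^2+2M_1$. Let $\mathcal R$ be the event that the reconstruction error is at most $\varepsilon$. Let $\mathcal Q$ be the event that $a(C)$ is not $\varepsilon$-shared. By Eq.~\eqref{eq:transfer},
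\[
p_{\rm conv}\le p_{\rm rec}+\Pr[\mathcal R\cap\mathcal Q].
\]

(a) The event $\{\dist(D(C,s_U),\cM_U)>\varepsilon\}$ depends only on $(C,U)$ and has probability at most $p_{\rm rec}$. Under the product of the marginal laws of $C$ and $U$, its probability is at least $(1-K_0/K)\Pr[\mathcal Q]$. By Pinsker's inequality, the two probabilities differ by at most $\sqrt{I(C;U)/2}$. Solving for $\Pr[\mathcal Q]$ proves (a).

(b) A codeword that is not $\varepsilon$-shared comes within $\varepsilon$ of $\cM_u$ for at most $K_0$ speakers. For each of them, it comes within $\varepsilon$ of $G(Z,s_u)$ with probability at most $B\varepsilon^m$, by Eq.~\eqref{eq:volume}. Summing over codewords gives $\Pr[\mathcal R\cap\mathcal Q]\le NB\varepsilon^mK_0/K$.

(c) Divide $[0,1]^m$ into $\lceil\Gamma\sqrt m/(2\varepsilon)\rceil^m\le(\Gamma\sqrt m/\varepsilon)^m$ equal cubes, and round $C$ to the center $C'$ of its cube. This changes every decoder output by at most $\varepsilon$. On $\mathcal R$, the code $C'$ has reconstruction error at most $2\varepsilon$. The count in (b) shows that $\mathcal R$ occurs with $a(C')$ not $2\varepsilon$-shared with probability at most $B(2\Gamma\sqrt m)^mK_0/K$. On the rest of $\mathcal R$, the conversion error of $C$ is at most $\varepsilon+2L^2\varepsilon+M_1(2\varepsilon)^\alpha\le M\varepsilon^\alpha$.
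\end{proof}

\section*{Appendix B: Proving Prop.~\ref{prop:rate} and Thm.~\ref{thm:sharp}}

\begin{proof}[Proof of Prop.~\ref{prop:rate}]
For almost every training set, any $r$ embeddings are independent. In Step 4 of Lem.~\ref{lem:rigid}, $e(a)$ is at most a constant times $\dist(a,\theta(\cZ))$. So it suffices to bound this distance by a constant times $f_J(a)$.

If that is impossible, there are $a_k$ with $\delta_k=\dist(a_k,\theta(\cZ))>0$ and $f_J(a_k)=o(\delta_k)$. By Step 3, every limit point of $a_k$ lies in $\theta(\cZ)$, so $\delta_k\to0$. Choose $z_k$ with $|a_k-\theta(z_k)|=\delta_k$. For $u\in J$, choose $z_{ku}$ with $|a_ks_u-\theta(z_{ku})s_u|=o(\delta_k)$. Assumption 2 gives $|z_{ku}-z_k|=O(\delta_k)$. Along a subsequence,
\[
z_k\to z,\qquad\frac{a_k-\theta(z_k)}{\delta_k}\to H,\qquad\frac{z_{ku}-z_k}{\delta_k}\to v_u\in T_z\cZ,
\]
and $Hs_u=(\mathrm{d}\theta_zv_u)s_u$ for $u\in J$.

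As $|J|>q\ge r$, we may label $r+1$ speakers in $J$ as $1,\dots,r+1$. They satisfy a relation $\sum\beta_us_u=0$ with all $\beta_u\ne0$. Applying $H$ and using the injectivity hypothesis gives $\sum\beta_uv_u\otimes s_u=0$, and hence
\[
\sum_{u\le r}\beta_u(v_u-v_{r+1})\otimes s_u=0 .
\]
So $v_1=\dots=v_{r+1}$ and $H=\mathrm{d}\theta_zv_1$. But then $|a_k-\theta(z_{k1})|=o(\delta_k)$, contradicting the definition of $\delta_k$.

For the last claim, the non-injective $d\times rm$ matrices form a finite union of manifolds of codimension at least $d-rm+1>m$. For each $z$, the affine map $\pi\mapsto\mathrm{d}\theta_z$ is onto. The failing pairs $(\pi,z)$ thus lie in countably many manifolds of dimension less than $\dim\Pi$, whose projection to $\Pi$ is null.
\end{proof}

For Thm.~\ref{thm:sharp}, the learned embeddings are extra unknowns. The next lemma removes them from the dimension count by examining many codes at once, all of which must use the same embeddings.

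\begin{lemma}
\label{lem:relation}
In the setting of Thm.~\ref{thm:sharp}, almost every $\theta$ has the following property. Let $2\le g\le K$, and let $\Phi:(\R^{d\times r})^g\to\R^k$ be linear and onto, with $k>(g-1)m$. Then there are no continuous injections $\varphi_1,\dots,\varphi_g$ from a nonempty open set $O\subset\cZ$ into $\cZ$, with pairwise disjoint images, such that
\[
\Phi\big(\theta(\varphi_1(c)),\dots,\theta(\varphi_g(c))\big)=0\qquad(c\in O).
\]
\end{lemma}

\begin{proof}
Fix $g$. By dropping equations we may assume $k=(g-1)m+1$. The surjective maps $\Phi$ form an open subset of $\R^P$, where $P=kgdr$. Put $\nu=P+1$, and let the degree bound of $\Pi$ be at least $\nu g-1$.

Let $W$ consist of the tuples $(\pi,\Phi,(z_{ij})_{i\le\nu,j\le g})$ with all $z_{ij}$ distinct and
\[
\Phi(\theta(z_{i1}),\dots,\theta(z_{ig}))=0\qquad(i\le\nu).
\]
By interpolation, these $\nu k$ equations have independent differentials in $\pi$, so $W$ is a smooth manifold. Apply Sard's theorem to the projection $W\to\Pi$. For almost every $\pi$, the fiber $W_\pi$ is empty or is a manifold of dimension
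\[
P+\nu(gm-k)=P+\nu(m-1)=\nu m-1 .
\]
If the maps $\varphi_j$ existed, choose disjoint nonempty open sets $O_1,\dots,O_\nu\subset O$. Then $(c_1,\dots,c_\nu)\mapsto(\Phi,(\varphi_j(c_i))_{ij})$ would be a continuous injection of the $\nu m$-dimensional manifold $O_1\times\dots\times O_\nu$ into $W_\pi$. Invariance of domain forbids this.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
Write $S=[s_1,\dots,s_K]$ and $\hat S=[\hat s_1,\dots,\hat s_K]$. The sign of $K-K^*$ is that of $(K-r)d-(K-1)m$.

\emph{Part (a).} Here $(K-r)d>(K-1)m$, so $K>r$. The map $z\mapsto E_u(\theta(z)s_u)$ is continuous, and perfect reconstruction makes it injective. Its image is open by invariance of domain and closed by compactness. As $\cZ$ is connected, it is a homeomorphism. Let $\varphi_u$ be its inverse, so that
\begin{equation}
\hat\theta(c)\hat s_u=\theta(\varphi_u(c))s_u\qquad(c\in\cZ,\ u\le K).
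\label{eq:corr}
\end{equation}

Choose $c^*$ to maximize the number $g$ of distinct values among the $\varphi_u(c^*)$. Partition the speakers into classes $J_1,\dots,J_g$ by this value. On a small neighborhood $O$ of $c^*$, maps from different classes have disjoint images. By maximality, the maps in class $J_j$ coincide on $O$. Call their common restriction $\varphi_{(j)}$.

Suppose $g\ge2$. For each $y\in\ker\hat S$, Eq.~\eqref{eq:corr} gives
\begin{equation}
\sum_{j\le g}\theta(\varphi_{(j)}(c))\sum_{u\in J_j}y_us_u=0\qquad(c\in O).
\label{eq:rel}
\end{equation}
The linear map $y\mapsto(\sum_{u\in J_j}y_us_u)_j$ on $\R^K$ has rank $R=\sum_j\min(|J_j|,r)$. Since $\ker\hat S$ has codimension at most $r$, its image has dimension at least $R-r$. Thus Eq.~\eqref{eq:rel} contains at least $(R-r)d$ independent linear equations on the $g$ matrices $\theta(\varphi_{(j)}(c))$. There are two cases.
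\begin{itemize}
\item If all classes have at most $r$ members, then $R=K$, and $(R-r)d>(K-1)m\ge(g-1)m$.
\item Otherwise $R\ge r+g-1$, and $(R-r)d\ge(g-1)d>(g-1)m$.
\end{itemize}
Both contradict Lem.~\ref{lem:relation}. So $g=1$, and all $\varphi_u$ equal one homeomorphism $\psi^{-1}$. We obtain
\[
\hat\theta(\psi(z))\hat S=\theta(z)S\qquad(z\in\cZ).
\]
For almost every $\theta$, the rows of the matrices $\theta(z)$ together span $\R^r$, by interpolation at $r$ points. So the row space of $\hat S$ contains that of $S$, which has dimension $r$. Hence $\hat S=TS$ with $T$ invertible, and $\hat\theta(\psi(z))T=\theta(z)$.

For a new speaker, put $s'=T^{-1}\hat s$ and $\chi(z)=\psi^{-1}(E(\theta(z)s))$. Then $\chi$ is a continuous injection, and
\[
\theta(\chi(z))s'-\theta(z)s=0 .
\]
Since $s\ne0$, these are $d>m$ independent equations. If $\chi$ moved a point, a small neighborhood of that point would contradict Lem.~\ref{lem:relation} with $g=2$. So $\chi$ is the identity. Then $\theta(z)(s'-s)=0$ for all $z$, which gives $s'=s$.

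\emph{Part (b).} It suffices to find diffeomorphisms $\varphi_1,\dots,\varphi_K$ of $\cZ$, not all equal, such that
\[
X(c)=[\theta(\varphi_1(c))s_1,\dots,\theta(\varphi_K(c))s_K]
\]
annihilates $\ker S$ for every $c$. Indeed, set $\hat s_u=s_u$, $E_u(\theta(z)s_u)=\varphi_u^{-1}(z)$ and $\hat\theta(c)=X(c)S^+$, where $S^+$ is the pseudoinverse. Then $\hat\theta(c)S=X(c)$, so the autoencoder is exact. Conversion from $u$ to $u'$ changes content $z$ to $\varphi_{u'}(\varphi_u^{-1}(z))$, which for some pair differs from $z$ on a nonempty open set.

If $K\le r$, then $\ker S=0$ and any unequal diffeomorphisms will do. Otherwise let $k=K-r$, so that $dk<(K-1)m$. Let $y_1^\top,\dots,y_K^\top$ be the rows of a $K\times k$ matrix whose columns form a basis of $\ker S$. Any $k$ of the $y_u$ are independent, since otherwise a nonzero element of $\ker S$ would be supported on $r$ speakers. We must solve
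\begin{equation}
F(z_1,\dots,z_K):=\sum_u\theta(z_u)s_uy_u^\top=0\in\R^{d\times k}.
\label{eq:F}
\end{equation}
This holds whenever all $z_u$ coincide.

Fix $z_0\in\cZ$ and a chart around it. We claim that, for almost every $\theta$, the derivative of $F$ in $(z_1,\dots,z_{K-1})$ is onto at $(z_0,\dots,z_0)$. This derivative is
\[
(v_1,\dots,v_{K-1})\mapsto\sum_{u<K}H_uv_uy_u^\top,\qquad\text{where }H_uv=(\mathrm{d}\theta_{z_0}v)s_u .
\]
Its minors are polynomials in $\mathrm{d}\theta_{z_0}$, and $\pi\mapsto\mathrm{d}\theta_{z_0}$ is affine and onto. So one example proves the claim. Any matrices $H_1,\dots,H_K\in\R^{d\times m}$ satisfying
\begin{equation}
\sum_{u\le K}H_uvy_u^\top=0\qquad(v\in\R^m)
\label{eq:constraint}
\end{equation}
can occur, by taking $\mathrm{d}\theta_{z_0}v=[H_1v,\dots,H_Kv]S^+$.

To build the example, list each coordinate $i\in\{1,\dots,d\}$ exactly $k$ times in succession. Deal the list cyclically to speakers $1,\dots,K-1$, and let $Q_u$ be the set that speaker $u$ receives. Since $k\le K-1$, each coordinate goes to $k$ different speakers. Since $dk<(K-1)m$, each $|Q_u|\le m$. For each $i$, write
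\[
-y_K=\sum_{u:\,i\in Q_u}\beta_{iu}y_u .
\]
This is possible, and all the $\beta_{iu}$ are nonzero, because any $k$ of the $y_u$ are independent. Choose $H_K$ so that any $m$ of its rows are independent. For $u<K$, let row $i$ of $H_u$ be $\beta_{iu}$ times row $i$ of $H_K$ if $i\in Q_u$, and zero otherwise. Then Eq.~\eqref{eq:constraint} holds, and the range of $H_u$ is spanned by the $e_i$ with $i\in Q_u$. The image of the derivative therefore contains $e_iy_u^\top$ whenever $i\in Q_u$. These matrices span $\R^{d\times k}$, which proves the claim.

In the chart, put $z_K=c$ and $z_u=c+v_u$ for $u<K$. Split the $(K-1)m$ coordinates of $v$ into $(v',v'')$, where $v''$ has $dk$ coordinates and $\partial F/\partial v''$ is invertible at $c=z_0$, $v=0$. The block $v'$ is nonempty. The implicit function theorem solves Eq.~\eqref{eq:F} for $v''$ as a smooth function of $(c,v')$, and this function vanishes when $v'=0$.

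Now let $v'$ be a small multiple of a nonzero smooth bump function of $c$, supported near $z_0$. The resulting maps $\varphi_u(c)=c+v_u(c)$ equal the identity outside the support and are $C^1$-close to it, so they are diffeomorphisms of $\cZ$. Together with $\varphi_K=\mathrm{id}$, they solve Eq.~\eqref{eq:F} everywhere and are not all equal.
\end{proof}

\end{document}
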